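# Greedy Primal-Dual versus MaxWeight in Heavy Traffic: Counterexamples and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stolyar (2005) introduced the Greedy Primal-Dual (GPD) algorithm for maximizing the utility of a queueing network subject to stability. He suggested that, for any fixed value of its parameter $\beta$, GPD should have the same heavy traffic behavior as MaxWeight. We disprove this within the original model. In a two-queue network with spare capacity $\epsilon$, the mean total queue length under MaxWeight is at most 8. Under GPD, and under every policy with nearly optimal utility, it is at least of order $1/\epsilon$. In a second network the roles of the two algorithms are reversed.

We then determine when the equivalence holds. Let the finite control sets be fixed, and let heavy traffic be approached through the law of the mode process. The two algorithms have the same diffusion limit for all smooth concave utilities if and only if routing contributes the same workload variance under all balanced allocations of controls. With deterministic routing and smooth utility, the two queue length processes stay within $O(1/\beta)$ of each other on every sample path. With deterministic routing and non-negative integer commodities, diffusion-scale equivalence extends to increasing utilities whose marginal values are $o(\log(1/x))$ at zero, and this threshold is sharp. For logarithmic utility, the queue at a single link is exponentially large in $1/\epsilon$.

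*Key words and phrases:* Queueing networks, Greedy Primal-Dual algorithm, MaxWeight, Heavy traffic, Lower bounds, Random routing, Proportional fairness

## 1 Introduction

### 1.1 The problem

In the network model of [13], a control $k$ has two effects. It generates a vector $b(k)$ of commodities, and it gives the queue length vector a drift $a(k)$. The goal is to maximize a concave function $H$ of the average commodity vector while keeping the queues stable. Among the controls available in slot $t$, the GPD algorithm selects

$$k(t)\in\arg\max_k\ \nabla H(X(t))\cdot b(k)-\beta\,Q(t)\cdot a(k),\tag{1}$$

where $Q(t)$ is the queue length vector, $0<\beta<1$, and

$$X(t+1)=(1-\beta)X(t)+\beta\,b(k(t)).\tag{2}$$

The MaxWeight algorithm omits the first term in (1).

The main results of [13] concern the limit $\beta\downarrow0$ at fixed load. Section 4.9 of that paper considers the opposite regime, in which $\beta$ is fixed and the spare capacity $\epsilon$ tends to zero. The first term in (1) is bounded, so GPD inherits the stability of MaxWeight. On the same grounds, it is suggested there that the two algorithms should have the same heavy traffic limit. We call this the *equivalence conjecture*. It would mean that optimizing utility costs nothing in the leading term of the queue lengths.

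### 1.2 Informal description of the results

**(I) The conjecture is false, and changing the algorithm does not help.** In one two-queue network, MaxWeight has mean queue length $O(1)$, while every nearly utility-optimal policy has mean queue length $\Omega(1/\epsilon)$ (Theorem 1). In another, GPD has bounded queues and MaxWeight has mean queue length $\Omega(1/\epsilon)$ (Theorem 2). The utility is linear, and the results hold for all tie-breaking rules.

**(II) There is an exact criterion.** At critical load, several mixtures of controls may give zero drift to all queues. Suppose the controls are fixed and only the law of the mode process varies. Then the diffusion limits agree, for all commodities and utilities allowed in [13], exactly when these mixtures have equal routing variance in each workload direction (Theorem 3). Complete resource pooling is not assumed.

**(III) With deterministic routing, more than the conjecture is true.** For the utilities allowed in [13], the two queue length vectors differ by $O(1/\beta)$ at all times, at every load and for every sequence of modes (Theorem 4).

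**(IV) The positive result stops short of proportional fairness.** The assumptions of [13] exclude utilities with infinite slope at an attainable commodity value. For deterministic routing and non-negative integer commodities, diffusion-scale equivalence survives when marginal utilities are non-negative and $o(\log(1/x))$. It fails on a single link for every increasing concave utility outside this class. For $H(x)=\log x$, the GPD queue there is of order at least $e^{\beta/(2\epsilon)}$ half of the time (Theorems 4 and 5).

### 1.3 Discussion

Heavy traffic limits for MaxWeight were obtained under complete resource pooling in [12, 3], and for input-queued switches in [8]. Jhunjhunwala and Maguluri [7] showed that, in an input-queued switch, rules within an additive constant of MaxWeight have the same heavy traffic mean queue length. GPD is a rule of this kind. Theorems 1 and 2 show that the principle does not extend to the model of [13].

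The reason is that large queues determine which *face* of the rate region is used, but not the mixture of controls within that face. A bounded term can change this mixture, and with it the variance. Atar, Castiel and Reiman [1] studied this kind of variance control for parallel server systems whose static allocation problem has several solutions. They derived a lower bound on the optimal cost when the workload is one-dimensional. Our contribution in (II) is that, in any workload dimension, a controllable variance is the only obstruction to the conjecture, and that whenever it is present, some linear utility exposes it.

The closest result to (III) is due to Sharifnassab, Tsitsiklis and Golestani [11]. For a fixed set of service vectors, they bound the distance between MaxWeight and its fluid model in terms of the cumulative fluctuation of the arrivals. Theorem 4 compares two different algorithms, allows time-varying control sets, and has no fluctuation term. It also shows that the cost of a small $\beta$ is additive, whereas the usual drift bound on the mean queue length [10] is of order $1/(\beta\epsilon)$. Its proof uses a form of the perceptron cycling theorem [2].

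**Remark.** Theorem 3 concerns all utilities at once. When its criterion fails, we do not identify the limit of GPD for each individual utility.

### 1.4 Layout of the rest of the paper

Notation is in Section 2 and the model is in Section 3. Section 4 contains the counterexamples, Section 5 the criterion, and Section 6 the results for deterministic routing. These three sections can be read independently. Two auxiliary facts are proved in the Appendix.

## 2 Basic Notation

We write $x\cdot y$ for the scalar product, $\|x\|$ for the Euclidean norm, $\rho(x,S)$ for the distance from $x$ to a set $S$, and $e_n$ for the $n$-th unit vector. For a sequence $f$, we put $\Delta f(t)=f(t+1)-f(t)$. Weak convergence of processes is denoted by $\Rightarrow$. The letter $c$ stands for positive constants that may change from line to line.

## 3 The Network Model

### 3.1 Controls and policies

We use the model of [13, Sections 4.1–4.2], with $N$ queues and $J$ commodities. The mode $m(t)$ is an irreducible Markov chain on a finite set $M$, unaffected by the controls. In mode $m$, a finite set $K(m)$ of controls is available. We regard these sets as disjoint and denote their union by $K$.

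A control $k$ acts as follows.

* It generates the commodity vector $b(k)\in\mathbb R^J$.
* It serves $\min\{\mu_n(k),Q_n\}$ customers from each queue $n$. Each of them independently joins queue $j$ with probability $p_{nj}(k)$, and otherwise leaves.
* It brings $\lambda_n(k)$ new customers to each queue $n$.

The numbers $\lambda_n(k)$ and $\mu_n(k)$ are non-negative integers. Along with $k$, the set $K(m)$ contains all *idled versions* of $k$. These are obtained by setting some of the $\mu_n(k)$ to zero and changing nothing else. With $p_n(k)=(p_{n1}(k),\dots,p_{nN}(k))$, the drift is

$$a(k)=\lambda(k)+\sum_n\mu_n(k)\,(p_n(k)-e_n).\tag{3}$$

A policy chooses $k(t)\in K(m(t))$, possibly at random, using $m(t)$ and the past. We write $\mathcal F_t$ for the history up to and including this choice. Ties in GPD and MaxWeight may be broken by any such rule.

We call a utility *regular* if it satisfies the assumption of [13]: it is concave and continuously differentiable on an open convex set containing all $b(k)$ and the fixed initial value $X(0)$. Then $X(t)$ stays in the convex hull of these points. Let $G$ be the maximum of $|\nabla H(x)\cdot(b(k)-b(k'))|$ over this hull and over $k,k'\in K$.

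### 3.2 Virtual controls

Write $k'\preceq k$ if $k'$ is obtained from $k$ by decreasing some of the integers $\mu_n(k)$, possibly none. Let $\hat K(m)=\{k':k'\preceq k\in K(m)\}$ and $\hat K=\bigcup_m\hat K(m)$. As in [13], the *virtual control* $\hat k(t)\preceq k(t)$ has service amounts $\min\{\mu_n(k(t)),Q_n(t)\}$. Then

$$\Delta Q(t)=a(\hat k(t))+\eta(t),\tag{4}$$

where the routing noise $\eta(t)$ is a bounded martingale difference. Its conditional covariance matrix is a function $\Sigma(\hat k(t))$ of the virtual control.

Both $a(k)$ and $\Sigma(k)$ are affine in $\mu(k)$. Hence any $k'\preceq k$ can be replaced by a mixture of idled versions of $k$ with the same average values of $\mu$, $a$ and $\Sigma$. We call this the *mixture property*.

**Lemma 1** *Let $\kappa=\max_k\sum_n\mu_n(k)^2/4$. Under any policy,*

$$Q(t)\cdot a(\hat k(t))\le Q(t)\cdot a(k(t))+\kappa.\tag{5}$$

*Moreover,*

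$$Q(t)\cdot a(\hat k(t))\le\min_{k\in\hat K(m(t))}Q(t)\cdot a(k)+\theta\tag{6}$$

*holds with $\theta=\kappa$ under MaxWeight, and with $\theta=\kappa+G/\beta$ under GPD with a regular utility.*

**Proof.** By (3),

$$Q\cdot(a(\hat k)-a(k))=\sum_n(\mu_n(k)-Q_n)^+\,(Q_n-p_n(k)\cdot Q)\le\sum_n(\mu_n(k)-Q_n)^+Q_n\le\kappa .$$

By the mixture property, the minimum in (6) is attained in $K(m(t))$. Now (6) follows from (1) and (5). ∎

## 4 Counterexamples and a Lower Bound for All Policies

### 4.1 Two networks

Fix $0<\epsilon\le\nu<1$. Let $A(t)$ be i.i.d., taking the values $0,1,2$ with probabilities $(\nu+\epsilon)/2$, $1-\nu$, $(\nu-\epsilon)/2$. Thus $\mathbb EA=1-\epsilon$ and $\mathbb E(A-1)^2=\nu$.

Each network has two queues, initially empty. Its controls are $k_0,k_1,k_2$ and their idled versions. A packet sent *reliably* leaves the network. A packet sent *unreliably* leaves with probability $1/2$ and otherwise returns to its queue.

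| | Network I | Network II (with $\nu=\epsilon$) |
|---|---|---|
| Arrivals | $A(t)$ packets to each queue | a batch of $2A(t)$ packets; non-empty batches alternate between the queues |
| $k_i$, $i=1,2$ (power 1) | 2 packets from queue $i$, reliably | 4 packets from queue $i$, unreliably |
| $k_0$ (power 0) | 2 packets from each queue, unreliably | 1 packet from each queue, reliably |

The mode records $A(t)$ and, in Network II, whose turn it is. The single commodity is minus the power $P(t)$, and $H(x)=x$. So the problem is to minimize average power subject to stability, as in [13, Section 5.3].

Control $k_0$ gives each queue average drift $-\epsilon$, and no policy gives both queues a smaller drift. Hence the non-degeneracy condition of [13] holds, the optimal power is 0, and $\epsilon\downarrow0$ is the heavy traffic limit.

Put $W(t)=Q_1(t)+Q_2(t)$ and

$$\bar W=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EW(t),\qquad\bar P=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EP(t).$$

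### 4.2 Results

**Theorem 1** *The following holds in Network I.*

*(i) Under every policy, $\displaystyle\bar W\ge\frac\nu\epsilon+\frac{1-\bar P}{4\epsilon}-3$.*

*(ii) Under MaxWeight, $\displaystyle\bar W\le\frac\nu\epsilon+7$.*

*(iii) Under GPD, $\bar P\le6\beta$ and*

$$\frac\nu\epsilon+\frac{1-6\beta}{4\epsilon}-3\ \le\ \bar W\ \le\ \frac\nu\epsilon+\frac1{4\epsilon}+5+\frac2\beta .$$

**Theorem 2** *In Network II, GPD with $\beta<1/4$ keeps each queue at most 2 at all times, while MaxWeight has $\bar W\ge1/(8\epsilon)-3$.*

**Remark 1.** Let $\beta<1/6$. With $\nu=\epsilon$, Theorem 1 gives $\bar W\le8$ under MaxWeight and $\bar W=\Theta(1/\epsilon)$ under GPD. With $\nu$ fixed, both are of order $1/\epsilon$, with different constants. Part (iii) also shows that the leading coefficient in (i) cannot be improved as $\bar P\to0$.

**Remark 2.** Replacing $H(x)=x$ by $H(x)=12x$ has the same effect on decisions as dividing $\beta$ by 12. Thus a single utility gives counterexamples for all $\beta\in(0,1)$.

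### 4.3 Preliminary observations

Given $\mathcal F_t$, let the number of departures in slot $t$ have mean $2-I(t)$ and variance $s(t)$. In both networks $0\le I\le2$, $0\le s\le1$ and $|\Delta W|\le4$. Also,

$$\mathbb E[\Delta W(t)\mid\mathcal F_t]=2(A(t)-1)+I(t).\tag{7}$$

Consequently,

$$\sum_{t<T}\mathbb EI(t)=2\epsilon T+\mathbb EW(T),\tag{8}$$

$$\mathbb E(\Delta W)^2=4\nu+\mathbb E\big[4(A-1)I+I^2+s\big].\tag{9}$$

**Lemma 2** *In either network, consider a policy with $\bar W<\infty$. Then $T^{-1}\sum_{t<T}\mathbb EI(t)\to2\epsilon$, and*

$$\bar W\ge\frac{4\nu+\underline s}{4\epsilon}-2,\qquad\text{where}\quad\underline s=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb Es(t).$$

**Proof.** Since $|\Delta W|\le4$, we have $\sum_{t\le T}\mathbb EW(t)\ge(\mathbb EW(T))^2/8$. Hence $\mathbb EW(T)=O(\sqrt T)$, and (8) gives the first claim.

For $l>4$, let $f(x)=x^2$ on $[0,l]$ and $f(x)=2lx-l^2$ for $x>l$. By convexity,

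$$\Delta f(W)\ge f'(W)\Delta W+(\Delta W)^2-16\cdot1\{W>l-4\}.$$

Since $A(t)$ is independent of $W(t)$ and $0\le f'(W)\le2W$, (7) gives $\mathbb E[f'(W)\Delta W]\ge-4\epsilon\,\mathbb EW$. By (9), $\mathbb E(\Delta W)^2\ge4\nu-4\mathbb EI+\mathbb Es$. Averaging over $t<T$, and using $\mathbb Ef(W(T))=o(T)$ and Markov's inequality, we obtain

$$0\ge-4\epsilon\bar W+4\nu-8\epsilon+\underline s-\frac{16\bar W}{l-4}.$$

Let $l\to\infty$. ∎

Define the *weight* of a control as $Q\cdot(\lambda(k)-a(k))$. In both networks the weights of $k_0,k_1,k_2$ are $Q_1+Q_2$, $2Q_1$, $2Q_2$. In particular, MaxWeight can select $k_0$ only when $Q_1=Q_2$.

### 4.4 Proof of Theorem 1

(i) We may assume $\bar W<\infty$. If $P(t)=0$ and $j$ packets are sent, then $2-I=j/2$ and $s=j/4$. So $s\ge1-I/2-P$ in every slot. Hence $\underline s\ge1-\epsilon-\bar P$, and Lemma 2 applies.

(ii) Under any policy, (7) and (9) give

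$$\mathbb EW(T)^2+4\epsilon\sum_{t<T}\mathbb EW\le4\nu T+\sum_{t<T}\mathbb E\big[(2W+6)I+s\big].\tag{10}$$

Let $Q_{\max}=\max\{Q_1,Q_2\}$. If $I>0$, the chosen control is either idled or tries to serve a queue of length at most 1. In either case its weight is at most $Q_{\max}+1$. The largest weight is $2Q_{\max}$. So, under MaxWeight, $I>0$ implies $Q_{\max}\le1$, and therefore $(2W+6)I\le10I$.

Let $\chi(t)$ be the indicator that $W(t)$ is odd. We claim that

$$s(t)\le2\,\mathbb E[\Delta\chi(t)\mid\mathcal F_t]+3I(t).$$

There are three cases.

* If $I>0$, then $Q_{\max}\le1$, so $I\ge1$ and $s\le1/2$.
* If two packets are sent reliably, then $s=0$ and $\Delta\chi=0$, because the number of arrivals is even.
* If four packets are sent unreliably, then $Q_1=Q_2$, so $\chi(t)=0$. The number of departures is odd with probability $1/2$, and $s=1$.

This proves the claim, and it yields $\sum_{t<T}\mathbb Es\le2+3\sum_{t<T}\mathbb EI$. By (8) and (10),

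$$4\epsilon\sum_{t<T}\mathbb EW\le(4\nu+26\epsilon)T+2+\mathbb E\big[13W(T)-W(T)^2\big].$$

The last expectation is bounded above, which proves (ii).

(iii) Compare the chosen control with $k_0$ in (1), and use (5) with $\kappa=2$:

$$P(t)\le\beta\big[(A(t)-1)W(t)-Q(t)\cdot a(\hat k(t))+2\big].$$

The first term in the brackets has non-positive mean. Since $\|\Delta Q\|^2\le8$, (4) gives $\mathbb E[Q\cdot a(\hat k)]\ge\frac12\mathbb E\Delta(\|Q\|^2)-4$. Summing over $t$ gives $\bar P\le6\beta$. The lower bound on $\bar W$ now follows from (i).

The control chosen by GPD has weight at least $2Q_{\max}-1/\beta$. So $I>0$ implies $Q_{\max}\le1+1/\beta$, and $(2W+6)I\le(10+4/\beta)I$. Substituting this and $s\le1$ into (10), and using (8) as before, gives the upper bound. ∎

### 4.5 Proof of Theorem 2

While both queues are at most 2 and $\beta<1/4$, GPD uses no power and serves one packet from each non-empty queue. A queue never receives batches in consecutive slots. By induction, both queues stay at most 2.

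For MaxWeight, we may assume $\bar W<\infty$. Since $I>0$ implies $I\ge1/2$, the long-run expected fraction of slots with $I>0$ is at most $4\epsilon$.

In every other slot, either four packets are sent unreliably, so that $s=1$, or one packet is sent from each queue. The second case requires $Q_1=Q_2$. It can therefore occur in both slots $t$ and $t+1$ only if $A(t)=0$, and its long-run expected fraction is at most $(1+\epsilon)/2$. Thus $\underline s\ge(1-9\epsilon)/2$, and Lemma 2 completes the proof. ∎

## 5 An Exact Criterion for Heavy Traffic Equivalence

### 5.1 Asymptotic regime

By the *queueing part* of a network we mean its modes and controls with the commodities erased. Fix a queueing part. For $r=1,2,\dots$, let the mode process have transition matrix $\mathsf P^r$ and stationary distribution $\pi^r$. Assume that $\mathsf P^r$ converges to an irreducible matrix with stationary distribution $\pi$, and that $r(\pi^r-\pi)$ converges. We study the processes

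$$Z^r(t)=Q(\lfloor r^2t\rfloor)/r,$$

suppressing the index $r$ on unscaled quantities.

An *allocation* is a vector $\phi=(\phi_k,\ k\in\hat K)\ge0$ with $\sum_{k\in\hat K(m)}\phi_k=\pi_m$ for each $m$. Let $V$ be the polytope of the corresponding drifts $\sum_k\phi_ka(k)$. We assume critical load:

$$\min_{v\in V}\max_nv_n=0.$$

An allocation is *balanced* if its drift is zero. The set $\Phi$ of balanced allocations is non-empty (Section 7.1). The *workload cone* is

$$C=\{z\in\mathbb R^N_+:\ z\cdot v\ge0\ \text{ for all }v\in V\}.$$

By the minimax theorem, $C\ne\{0\}$. Let $L$ be its linear span, let $\Pi$ be the orthogonal projection onto $L$, and fix a point $z^\circ$ in the relative interior of $C$. The criterion is:

$$\text{for each }z\in C,\qquad\sum_k\phi_k\ z\cdot\Sigma(k)z\quad\text{is the same for all }\phi\in\Phi.\tag{11}$$

We use the following result of Tanaka [14], applied to the cone $C$ in the space $L$. For $z_0\in C$ and a continuous $w:[0,\infty)\to L$ with $w(0)=0$, there is a unique continuous $\Lambda:[0,\infty)\to L$ of locally bounded variation, with $\Lambda(0)=0$, such that $Z=z_0+w+\Lambda$ stays in $C$ and

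$$\int_0^t(\zeta-Z)\cdot d\Lambda\ge0\quad\text{for all }t\text{ and all bounded measurable }\zeta\text{ with values in }C.$$

The path $Z$ depends continuously on $w$. We call it the *normal reflection* of $z_0+w$.

### 5.2 Result

**Theorem 3** *(i) Suppose (11) holds and $Z^r(0)\to z_0\in C$. Then $Z^r$ has the same weak limit under MaxWeight and under GPD with any commodities, any regular utility and any fixed $\beta$. The limit is the normal reflection of a possibly degenerate Brownian motion with drift in $L$, started at $z_0$.*

*(ii) Suppose (11) fails, and let $Q(0)=\lfloor rz^\circ\rfloor$. Then there are two networks, labelled $+$ and $-$, each with the given queueing part, one commodity and utility $H(x)=x$, that have the following property. For some $T>0$, some bounded continuous $f$ and every sufficiently small fixed $\beta$, their GPD processes satisfy*

$$\liminf_{r\to\infty}\big[\mathbb Ef(Z^{r,+}(T))-\mathbb Ef(Z^{r,-}(T))\big]>0.$$

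*In particular, for any given tie-breaking rule of MaxWeight on the queueing part, there is no subsequence along which both have the same limit as MaxWeight.*

**Remark.** Condition (11) holds if routing is deterministic. It also holds if arrivals depend only on the mode and all controls share one routing matrix of spectral radius less than 1, since the traffic equations then determine the service rates. In the networks of Section 4 at $\epsilon=0$, the sum in (11) with $z=(1,1)$ takes both values 0 and 1.

### 5.3 Preliminary observations

In this subsection the policy is any policy satisfying (6) with a fixed $\theta$, and $Z^r(0)\to z_0\in C$.

Fix $\phi^0\in\Phi$ and put $a_m=\pi_m^{-1}\sum_{k\in\hat K(m)}\phi^0_ka(k)$, so that $\sum_m\pi_ma_m=0$. Decompose (4) as

$$Q(t)=Q(0)+U(t)+\sum_{i<t}y(i),\qquad U(t)=\sum_{i<t}\big[a_{m(i)}+\eta(i)\big],\qquad y(t)=a(\hat k(t))-a_{m(t)}.\tag{12}$$

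Define

$$g_m(q)=q\cdot a_m-\min_{k\in\hat K(m)}q\cdot a(k)\ \ge0,\qquad g(q)=\sum_m\pi_mg_m(q)=\max_{v\in V}(-q\cdot v).$$

Then $C=\{q\ge0:g(q)\le0\}$, so every $g_m$ vanishes on $C$. In particular, $\Pi a_m$ does not depend on $\phi^0$. Together with (6), we obtain

$$z\cdot y(t)\ge0\ \ \text{for }z\in C,\qquad Q(t)\cdot y(t)\le\theta-g_{m(t)}(Q(t))\le\theta.\tag{13}$$

By Hoffman's bound [6], the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence, for some $c_1>0$,

$$g(q)\ge c_1\,\rho(q,C),\qquad q\in\mathbb R^N_+.\tag{14}$$

Let $\bar a^r=\sum_m\pi^r_ma_m$. Then $r\bar a^r$ converges to some vector $\alpha$. The Poisson equation $a_m-\bar a^r=u^r(m)-(\mathsf P^ru^r)(m)$ has solutions $u^r$ that converge as $r\to\infty$. Thus

$$a_{m(t)}=\bar a^r+u^r(m(t))-u^r(m(t+1))+\xi(t),\tag{15}$$

where $\xi(t)$ is a bounded martingale difference. Given $\mathcal F_t$, it is independent of $\eta(t)$. The same representation applies to the indicator of each mode, and gives a law of large numbers for the modes. Therefore

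$$r^{-2}\sum_{i<r^2t}\mathrm{Cov}(\Pi\xi(i)\mid\mathcal F_i)\to t\,\Gamma\quad\text{in probability},$$

where the matrix $\Gamma$ depends neither on the policy nor on $\phi^0$.

Put $U^r(t)=U(\lfloor r^2t\rfloor)/r$. Up to a locally uniformly vanishing error, $U^r(t)$ is $\alpha t$ plus a martingale with $\lfloor r^2t\rfloor$ increments of size $O(1/r)$. So the sequence $U^r$ is tight, with continuous limits. Burkholder's inequality gives

$$\limsup_{r\to\infty}\ \mathbb E\sup_{t\le T}\|U^r(t)\|^4\le cT^2,\qquad 0<T\le1,\tag{16}$$

with $c$ independent of the policy.

**Lemma 3** *For each $T$, $\sup_{t\le T}\rho(Z^r(t),C)\to0$ in probability.*

**Proof.** Cover $[0,r^2T]$ by consecutive blocks of $\ell=\lceil\sqrt r\rceil$ slots. Apply Azuma's inequality to the martingales above, with a union bound over the blocks. With probability tending to 1, every block has two properties: each mode $m$ occurs at least $\pi_m\ell/2$ times, and the increment of $U$ has norm at most $c_1\ell/4$.

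On this event, consider a block that starts at $Q=q$ and ends at $Q=q'$. Let $z$ be the point of $C$ nearest to $q$. Within the block, $\|Q(i)-q\|\le c\ell$. So (13) and the Lipschitz continuity of $g_m$ give

$$(q-z)\cdot y(i)\le\theta+c\ell-g_{m(i)}(q).$$

Sum over the block, add the increment of $U$, and use (14):

$$(q-z)\cdot(q'-q)\le\ell\,\big(\theta+c\ell-c_1\rho(q,C)/4\big).$$

Since $\rho(q',C)\le\|q'-z\|$ and $\|q'-q\|\le c\ell$, it follows that

$$\rho(q',C)^2\le\rho(q,C)^2+2\ell\,\big(\theta+c\ell-c_1\rho(q,C)/4\big).$$

So the distance to $C$ cannot increase over a block in which it starts above $4(\theta+c\ell)/c_1$. Within any block it changes by at most $c\ell$. Hence it never exceeds $\rho(Q(0),C)+O(\sqrt r)=o(r)$. ∎

**Lemma 4** *If $\Pi U^r\Rightarrow w$ along a subsequence, then $(\Pi U^r,Z^r)\Rightarrow(w,Z)$ along it, where $Z=z_0+w+\Lambda$ is the normal reflection of $z_0+w$.*

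**Proof.** Fix $T$. By Skorohod representation and Lemma 3, we may argue on a sample path on which $\Pi U^r\to w$ and $\rho(Z^r,C)\to0$ uniformly on $[0,T]$.

Let $\zeta^r(t)$ be the point of $C$ nearest to $Z^r(t)$, and put

$$Y^r(t)=r^{-1}\sum_{i<\lfloor r^2t\rfloor}\Pi y(i),\qquad D^r=Y^r-\Lambda,\qquad x_r=\sup_{t\le T}\|D^r(t)\|.$$

By (12), $D^r-(\zeta^r-Z)\to0$ uniformly. It suffices to prove that $x_r\to0$.

The vectors $y(i)$ range over a fixed finite set, and each has non-negative scalar product with all of $C$. If $z^\circ\cdot y=0$, then $\Pi y=0$, because $z^\circ$ is a relative interior point. Hence $\|\Pi y\|\le c\,z^\circ\cdot y$. The total variation of $Y^r$ on $[0,T]$ is therefore at most

$$c\,z^\circ\cdot Y^r(T)\le c\,(\|\Lambda(T)\|+x_r).$$

Consider a non-zero jump $\Pi y(i)/r$ of $Y^r$, at time $t=(i+1)/r^2$. Its norm is at least a fixed multiple of $1/r$. By (13),

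$$(\zeta^r(t-)-Z(t))\cdot\Pi y(i)\le\zeta^r(t-)\cdot y(i)\le\theta/r+c\,\rho(Z^r(t-),C)=o(1).$$

So $\int(\zeta^r(\cdot-)-Z)\cdot dY^r$ is at most $o(1)$ times the variation of $Y^r$. Also, $\int(\zeta^r-Z)\cdot d\Lambda\ge0$. Now use the identity

$$\|D^r(t)\|^2=2\int_0^tD^r(u-)\cdot\big(dY^r(u)-d\Lambda(u)\big)+\sum_{u\le t}\|Y^r(u)-Y^r(u-)\|^2 .$$

Replacing $D^r$ by $\zeta^r-Z$ in the integrand costs $o(1)$ times the variations of $Y^r$ and $\Lambda$. The last sum is $O(1/r)$ times the variation of $Y^r$. Thus $x_r^2\le o(1)(1+x_r)$, and $x_r\to0$. ∎

### 5.4 Proof of Theorem 3(i)

By Lemmas 1 and 4, the sequence $Z^r$ is tight. So for each $t>0$, both $Q(\lfloor r^2t\rfloor)/r^2$ and $r^{-2}\sum_{i<r^2t}\eta(i)$ tend to zero in probability.

Consider the empirical frequencies of the virtual controls in the first $\lfloor r^2t\rfloor$ slots. By (4), their average drift tends to zero, and their mode marginals tend to $\pi$. By compactness, their distance from $\Phi$ tends to zero in probability.

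A quadratic form that vanishes on $C$ vanishes on $L$. So (11) implies that $\Sigma^*=\sum_k\phi_k\Pi\Sigma(k)\Pi$ is the same for all $\phi\in\Phi$. The predictable covariation of the martingale part of $\Pi U^r$ therefore converges to $t(\Gamma+\Sigma^*)$, and its jumps are $O(1/r)$.

By the martingale functional central limit theorem [5, Theorem 7.1.4], $\Pi U^r$ converges to a Brownian motion with drift $\Pi\alpha$ and covariance $\Gamma+\Sigma^*$. These parameters do not depend on the algorithm. Lemma 4 completes the proof. ∎

### 5.5 Proof of Theorem 3(ii)

Fix a unit vector $z\in C$ for which (11) fails. Write

$$s(k)=z\cdot\Sigma(k)z=\sum_n\mu_n(k)\sigma_n(k),\qquad\sigma_n(k)=\sum_jp_{nj}(k)z_j^2-(p_n(k)\cdot z)^2\ge0.$$

Let $s_-<s_+$ be the minimum and maximum of $\sum_k\phi_ks(k)$ over $\Phi$.

We would like to use $\pm s(k)$ as the commodity. The difficulty is that an idled control earns the same commodity as the original one, so a reward for noisy service can be collected without serving. We remove this difficulty by adding a linear function of the drift, which averages to zero on $\Phi$.

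**Lemma 5** *For each sign there are a vector $h\in\mathbb R^N$ and an allocation $\phi^\pm\in\Phi$, supported on $K$, such that*

$$b^\pm(k)=\min_{k'\preceq k}\big[\pm s(k')+h\cdot a(k')\big]\tag{17}$$

*satisfies $\sum_k\phi^\pm_kb^\pm(k)=\pm s_\pm$.*

**Proof.** For the minus sign take $h=0$, so that $b^-=-s$. By the mixture property, some allocation attaining $s_-$ is supported on $K$.

For the plus sign, among the balanced allocations attaining $s_+$ choose one, $\phi^+$, with the least total service rate $\sum_k\phi_k\sum_n\mu_n(k)$. Again we may take it to be supported on $K$. Let

$$\mathcal E=\{(n,k):\ \phi^+_k>0,\ \mu_n(k)>0\}.$$

Since $g(z)=0$ and $\phi^+$ is balanced, each $k$ in its support minimizes $z\cdot a$ within its mode. Comparing $k$ with its idled versions gives $p_n(k)\cdot z\le z_n$ on $\mathcal E$.

We claim that there are no numbers $x_{nk}\ge0$, not all zero, with

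$$\sum_{(n,k)\in\mathcal E}x_{nk}\,(p_n(k)-e_n)=0.\tag{18}$$

Suppose there are. The scalar product of (18) with $z$ shows that $p_n(k)\cdot z=z_n$ whenever $x_{nk}>0$. The scalar product with $(z_1^2,\dots,z_N^2)$ then gives $\sum x_{nk}\sigma_n(k)=0$.

For small $\delta>0$ and each $(n,k)\in\mathcal E$, move mass $\delta x_{nk}/\mu_n(k)$ from $k$ to its version with $\mu_n=0$. This preserves the drift and the average of $s$, and it lowers the total service rate. That contradicts the choice of $\phi^+$ and proves the claim.

By the claim, the convex hull of the vectors $p_n(k)-e_n$, $(n,k)\in\mathcal E$, does not contain 0. So some $h$ has a strictly negative scalar product with all of them. Scale $h$ so that $\sigma_n(k)+h\cdot(p_n(k)-e_n)\le0$ on $\mathcal E$. Then, for $k$ in the support of $\phi^+$, the minimum in (17) is attained at $k'=k$. Since $\phi^+$ is balanced, the result follows. ∎

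In the network labelled $\pm$, let the controls be each $k\in K$ with commodity $b^\pm(k)$, together with its idled versions carrying the same commodity. The queueing part is unchanged. (Real-valued commodities are allowed by [13, Section 4.2].) By (17), the commodity $b(t)$ generated in slot $t$ satisfies

$$b(t)\le\pm s(\hat k(t))+h\cdot a(\hat k(t)).\tag{19}$$

In the rest of this section, constants $c$ do not depend on $r$, $\beta$ or $T\in(0,1]$.

**Lemma 6** *Under GPD in the network labelled $\pm$,*

$$\liminf_{r\to\infty}\ \pm\Big[r^{-2}\sum_{t<\lfloor r^2T\rfloor}\mathbb Es(\hat k(t))-s_\pm T\Big]\ge-c\sqrt\beta .$$

**Proof.** Take $\phi^0=\phi^\pm$ in (12). Note that $\theta\le c/\beta$. Let $d_r^2=r^{-2}\max_{j\le r^2}\mathbb E\|Q(j)\|^2$. For $j\le r^2$,

$$\mathbb E\|Q(j)\|^2-\|Q(0)\|^2=\sum_{t<j}\mathbb E\big[2Q(t)\cdot y(t)+2Q(t)\cdot a_{m(t)}+\|\Delta Q(t)\|^2\big].\tag{20}$$

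Substitute (15) in the middle term. The contribution of $\xi$ is zero. That of $\bar a^r=O(1/r)$ is at most $cd_rr^2$ in absolute value. That of $u^r$ is at most $cr^2$ in absolute value, by summation by parts.

With (13), identity (20) gives $d_r^2\le c(1+\theta+d_r)$, so $d_r\le c/\sqrt\beta$. Using (20) once more,

$$\sum_{t<j}\mathbb E[Q(t)\cdot y(t)]\ge-cr^2/\sqrt\beta .$$

Let $b_m=\pi_m^{-1}\sum_{k\in K(m)}\phi^\pm_kb^\pm(k)$. The maximum in (1) is at least the $\phi^\pm$-average within the current mode. By (5), this yields

$$b(t)\ge b_{m(t)}+\beta\,Q(t)\cdot y(t)-\beta\kappa .$$

Sum over $t<j=\lfloor r^2T\rfloor$ and take expectations. By Lemma 5,

$$\sum_{t<j}\mathbb Eb(t)\ge\pm s_\pm Tr^2-c\sqrt\beta\,r^2-o(r^2).$$

Finally, $\sum_{t<j}\mathbb E[h\cdot a(\hat k(t))]=h\cdot\mathbb E[Q(j)-Q(0)]=O(r)$ for fixed $\beta$. The lemma follows from (19). ∎

**Remainder of the proof of Theorem 3(ii).** Choose $\delta>0$ such that the closed ball of radius $\delta$ around $z^\circ$ in $L$ lies in the relative interior of $C$. Put

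$$f(q)=\min\{(z\cdot(q-z^\circ))^2,\ \delta^2\}.$$

For either network, consider a subsequential limit $(w,Z)$ as in Lemma 4, and let $w^*=\sup_{t\le T}\|w(t)\|$. If $w^*<\delta$, no reflection occurs, so $f(Z(T))=(z\cdot w(T))^2$. By (16),

$$\big|\mathbb Ef(Z(T))-\mathbb E(z\cdot w(T))^2\big|\le\mathbb E\big[(w^*)^2;\ w^*\ge\delta\big]\le cT^2 .$$

Estimate (16) also gives uniform integrability. Hence, along the subsequence,

$$\mathbb E(z\cdot w(T))^2=T^2(z\cdot\alpha)^2+T\,z\cdot\Gamma z+\lim r^{-2}\sum_{t<\lfloor r^2T\rfloor}\mathbb Es(\hat k(t)).$$

The first two terms are the same for both networks. By Lemma 6, the lower limit in the theorem is at least

$$(s_+-s_-)T-cT^2-c\sqrt\beta .$$

This is positive if we first fix a small $T$ and then take $\beta$ small. ∎

## 6 Deterministic Routing: Sample Path Bounds and Singular Utilities

### 6.1 Results

In this section all $p_{nj}(k)$ are 0 or 1. Routes may have several hops and may depend on the control. Let $Q$ and $Q^{MW}$ be the queue length processes under GPD and MaxWeight, with the same initial queues and the same sequence of modes. No statistical assumption is made on that sequence.

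**Theorem 4** *(i) If $H$ is regular, then*

$$\sup_{t\ge0}\|Q(t)-Q^{MW}(t)\|\le c\,(1+G/\beta).$$

*(ii) Suppose instead that all $b_j(k)$ lie in $\{0,1,\dots,\bar b\}$, that $X(0)\in(0,\bar b]^J$, and that $H$ is concave and continuously differentiable on $(0,\infty)^J$. Assume that $0\le\partial H(x)/\partial x_j\le\psi(x_j)$ on $(0,\bar b]^J$ for a non-increasing function $\psi$. Then for all integers $t\ge0$ and $\tau\ge1$,*

$$\|Q(t)-Q^{MW}(t)\|\le c\Big[1+\frac{\psi(\beta(1-\beta)^\tau)}\beta+\frac t\tau\Big].\tag{21}$$

*In particular, if $\psi(x)=o(\log(1/x))$ as $x\downarrow0$, then for fixed $\beta$ and $T$,*

$$\max_{t\le r^2T}\|Q(t)-Q^{MW}(t)\|=o(r),$$

*uniformly over mode sequences.*

*In both parts, $c$ depends only on the control sets.*

To show that the condition on $\psi$ is sharp, consider a single link that can serve one packet per slot. In each slot, independently, an uncontrolled packet arrives with probability $1-\epsilon$. The controller may also admit one elastic packet, which generates one unit of commodity. Let $H$ be non-decreasing, concave and continuously differentiable on $(0,\infty)$. Let $Q(0)=0$ and $X(0)\in(0,1]$.

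MaxWeight can admit an elastic packet only when the queue is empty, so $Q^{MW}(t)\le2$ for all $t$.

**Theorem 5** *The following holds for GPD on this link, with any fixed $\beta$.*

*(i) If $H(x)=\log x$ and $\epsilon\le1/2$, then, with probability 1, the set of slots in which*

$$Q(t)\ge\beta^{-1}\exp\big(\beta/(2\epsilon)-2\beta\big)$$

*has lower density at least $1/2$.*

*(ii) If $\limsup_{x\downarrow0}H'(x)/\log(1/x)>0$ and $\epsilon=1/r$, then for some $\delta>0$,*

$$\limsup_{r\to\infty}\ \mathbb P\Big\{\max_{t\le r^2}Q(t)\ge\delta r\Big\}=1.$$

**Remark.** The borderline case is the entropy-type utility with $H'(x)=\log(1/x)$ near zero. For $H(x)=\log x$, the optimal dual variable is $1/\epsilon$, so the limit $\beta\downarrow0$ suggests a queue length near $1/(\beta\epsilon)$. Part (i) shows that this is wrong by an exponential factor when $\epsilon$ is much smaller than $\beta$.

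### 6.2 Proof of Theorem 4

We use the following quantitative form of the perceptron cycling theorem [2]. It is proved in Section 7.2.

**Lemma 7** *For each finite set $\mathcal D\subset\mathbb R^N$ there is a constant $c$ with the following property. Let $\theta\ge0$, $q(0)=0$ and $\Delta q(i)\in\mathcal D$ for all $i$. If $q(i)\cdot\Delta q(i)\le\theta$ for all but at most $n_0$ indices $i<t$, then $\|q(t)\|\le c\,(1+\theta+n_0)$.*

Put $q=Q-Q^{MW}$. Let $\hat k$ and $\hat k'$ be the virtual controls of GPD and MaxWeight in a given slot. Since $\eta=0$, the increment $\Delta q=a(\hat k)-a(\hat k')$ lies in a fixed finite set. Both controls belong to the same set $\hat K(m)$, so (6) can be applied to each system with the other's control as competitor:

$$q\cdot\Delta q=Q\cdot\big(a(\hat k)-a(\hat k')\big)+Q^{MW}\cdot\big(a(\hat k')-a(\hat k)\big)\le2\kappa+G/\beta .$$

Lemma 7 gives (i).

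For (ii), call a slot *exceptional* if GPD generates in it some commodity that it did not generate in the preceding $\tau$ slots. At most $J(1+t/\tau)$ slots before time $t$ are exceptional.

In any other slot $i$, (2) shows that $X_j(i)\ge\beta(1-\beta)^\tau$ whenever $b_j(k(i))>0$. Since $\nabla H$ and $b$ are non-negative, every control $k$ satisfies

$$\nabla H(X(i))\cdot\big(b(k(i))-b(k)\big)\le J\,\bar b\,\psi(\beta(1-\beta)^\tau).$$

So in non-exceptional slots the previous argument applies with this quantity in place of $G$. Lemma 7 gives (21).

Finally, take $\tau=lr$ for a fixed integer $l$. If $\psi(x)=o(\log(1/x))$, then for $t\le r^2T$ the right side of (21) is at most $o(r)+cTr/l$. Let $l\to\infty$. ∎

### 6.3 Proof of Theorem 5

Fix an integer $u\ge0$. Suppose $t\ge u$ and no elastic packet is admitted in slots $t-u,\dots,t$. Then $X(t)\le(1-\beta)^u$. Since GPD declines a packet in slot $t$,

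$$\beta Q(t)\ge H'(X(t))\ge H'((1-\beta)^u).$$

Let $F(T)$ be the number of slots before $T$ with no uncontrolled arrival. At most $Q(T)+F(T)$ elastic packets are admitted before $T$. Each of them lies in at most $u+1$ of the intervals $[t-u,t]$. Hence

$$\#\big\{t<T:\ \beta Q(t)\ge H'((1-\beta)^u)\big\}\ \ge\ T-u-(u+1)\big(Q(T)+F(T)\big).\tag{22}$$

(i) Applying (21) with $\psi=H'$ and arbitrarily large $\tau$ shows that $Q(T)=o(T)$. Also, $F(T)/T\to\epsilon$ with probability 1. Take $u=\lfloor1/(2\epsilon)\rfloor-1$ in (22), and use $(1-\beta)^{-u}\ge e^{\beta u}$.

(ii) Since $H'$ is non-increasing, the assumption gives a constant $c_0>0$ and infinitely many $u$ with $H'((1-\beta)^u)\ge c_0(u+1)$. For such $u$, take $r=4(u+1)$ and $T=r^2$.

If the left side of (22) is positive, then $Q$ reaches $c_0r/(4\beta)$ before time $T$. Otherwise, $Q(T)+F(T)\ge4r-1$. The variable $F(T)$ is binomial with mean $r$, so it is at most $2r$ with probability tending to 1, and then $Q(T)\ge r$. The result follows with $\delta=\min\{1,c_0/(4\beta)\}$. ∎

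## 7 Appendix

### 7.1 Existence of a balanced allocation

Among the allocations with drift $v\le0$, take one with the least total service rate. Suppose $v_n<0$. Then some control in its support has $\mu_n>0$. Move a small mass from this control to its version with $\mu_n=0$. This keeps $v_n\le0$, does not increase any other $v_j$, and lowers the total service rate, which is a contradiction. Hence $v=0$.

### 7.2 Proof of Lemma 7

We use a potential function of the kind developed for polyhedral Skorohod problems by Krejčí and Vladimirov [9]; see also [4].

We may assume that $\mathcal D$ contains a non-zero vector. Let $B\ge1$ bound the norms of its elements. Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $\mathcal D$, including $\{0\}$. Let $\delta>0$ be the minimum of $\rho(d,S)$ over $S\in\mathcal S$ and $d\in\mathcal D\setminus S$. Put $\theta'=\theta+B^2$, and define $\gamma_j\ge0$ and $\Psi$ by

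$$\gamma_0=0,\qquad\gamma_{j+1}^2=\gamma_j^2+\frac{(2+B\gamma_j)^2}{\delta^2},\qquad\Psi(q)=\max_{S\in\mathcal S}\Big[\rho(q,S)^2+(\theta'\gamma_{\dim S})^2\Big]^{1/2}.$$

The function $\Psi$ is 1-Lipschitz, $\Psi(q)\ge\|q\|$, and $\Psi(0)\le\theta'\gamma_N$. It therefore suffices to show that $\Psi(q+d)\le\Psi(q)$ whenever $d\in\mathcal D$ and $q\cdot d\le\theta$. Indeed, this gives $\|q(t)\|\le\theta'\gamma_N+Bn_0$.

Let $q'=q+d$, so that $q'\cdot d\le\theta'$. Let $S$, of dimension $j$, attain the maximum defining $\Psi(q')$. Write $q'=q_S+q_\perp$ with $q_S\in S$ and $q_\perp\perp S$. Comparing $S$ with $\{0\}$ gives $\|q_S\|\le\theta'\gamma_j$. Hence

$$q_\perp\cdot d\le\theta'(1+B\gamma_j).$$

If $d\notin S$, comparing $S$ with the span of $S$ and $d$ gives

$$\frac{(q_\perp\cdot d)^2}{\rho(d,S)^2}\ge\theta'^2(\gamma_{j+1}^2-\gamma_j^2),\qquad\text{so}\qquad|q_\perp\cdot d|\ge\theta'(2+B\gamma_j).$$

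These two bounds force $q_\perp\cdot d<0$. If $d\in S$, then $q_\perp\cdot d=0$. In either case,

$$\rho(q,S)^2=\|q_\perp\|^2-2\,q_\perp\cdot d+\rho(d,S)^2\ge\rho(q',S)^2,$$

and therefore $\Psi(q)\ge\Psi(q')$. ∎
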